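\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eab}{\varepsilon_{\mathrm{ab}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks
\begin{document}

\title{The second-order cost of parameter estimation in continuous-variable\\
quantum key distribution over a pure-loss channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
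When the statistics of the channel are known exactly, key distillation from $n$
rounds falls short of the asymptotic key length by a term of order $\sqrt n$. We
show that this can fail once the statistics have to be tested. We consider
coherent-state protocols with a fixed modulation and ideal heterodyne detection
that are secure against all collective attacks and seldom abort on a pure-loss
channel of transmissivity $\eta\in(0,1)$. For every finite constellation with at
least two points, the longest fixed-length key, optimized over all two-way
classical post-processing, has length
$nR-\kappa\sqrt{\theta}\,n^{3/4}+o(n^{3/4})$. Here $R$ is the
reverse-reconciliation rate, $\theta>0$ is a sum of two Gaussian quantiles fixed
by the security and abort parameters, and $\kappa$ is the value of a convex
program, which we prove to be strictly positive. For Gaussian modulation the
optimal backoff is $\Theta(\sqrt n\log n)$. The upper bounds rest on a converse,
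with a $\sqrt n$ remainder under moment conditions, for two-way key distillation
from classical data against a quantum eavesdropper.
\end{abstract}
\maketitle

\section{Introduction}

In continuous-variable quantum key distribution (CV-QKD), Alice sends coherent
states, Bob measures their quadratures, and the two turn their data into a secret
key by public discussion \cite{GG02}. A finite number $n$ of rounds costs them key
in two ways. Information reconciliation and privacy amplification fall short of
their asymptotic limits, and the data leave some uncertainty about the attack of
the eavesdropper Eve.

The first cost is the subject of second-order information theory. Khatri, Kaur,
Guha, and Wilde \cite{KKGW19} gave achievable key rates of the form
\begin{equation}\label{eq:kkgw}
I(X;Y)+\sqrt{\tfrac1nV(X;Y)}\,\Phi^{-1}(\eps_{\rm I})
-\sup_{s}\Big[I(Y;E)_s-\sqrt{\tfrac1nV(Y;E)_s}\,\Phi^{-1}(\eps_{\rm II}^2)\Big]
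+O\Big(\frac{\log n}{n}\Big).
\end{equation}
Here $\Phi$ is the standard normal distribution function, $V$ denotes an
information variance, and $s$ ranges over the collective attacks that reproduce
the law of Alice's and Bob's data $(X,Y)$ exactly. For a known source, the secrecy
term and the remainder have since been sharpened \cite{SGC24,CG23,RT26,Wil26}. The
main problem left open in \cite{KKGW19} is a second-order analysis that includes
parameter estimation.

We solve this problem for finite constellations of coherent states with heterodyne
detection, when the channel in the absence of an attack is pure loss with
transmissivity in $(0,1)$. Let $\ell_n$ be the length of the longest key that is
$\eps$-secure against all collective attacks, subject to an abort probability of
at most $\eab$ on the pure-loss channel. For every constellation with at least two
points, and for fixed $\eps,\eab>0$ with $\eps+\eab<1$, we prove that
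\begin{equation}\label{eq:intro}
\frac{\ell_n}{n}=I(X;Y)-I(Y;E)
-\kappa\,\frac{\sqrt{-\Phi^{-1}(\eps)-\Phi^{-1}(\eab)}}{n^{1/4}}+o(n^{-1/4}),
\end{equation}
with a constant $\kappa>0$ given in \eqref{eq:kappa}. For Gaussian modulation we
prove that the backoff per round is $\Theta(n^{-1/2}\log n)$. In neither case can
an expansion of the form \eqref{eq:kkgw} hold for the complete protocol, whatever
the variances. The upper bounds cover every way of estimating the channel from the
data, as well as postselection, noisy preprocessing, and advantage distillation.

The exponent $1/4$ arises as follows. Eve entangles her system with Bob's mode,
with a small amplitude $t$. She can arrange that the law of $(X,Y)$ changes only
at order $t^2$, so that $t\approx n^{-1/4}$ often escapes detection. Because
finitely many coherent states are linearly independent, she can at the same time
make her own states more distinguishable at order $t$. Most of our work goes into
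showing that this is possible for every constellation, that no post-processing
recovers the loss, and that one statistical test is optimal against all such
attacks simultaneously.

Section~\ref{sec:results} defines the model and states the results.
Section~\ref{sec:cmi} proves a converse for two-way key distillation that is not
specific to bosonic systems. Sections~\ref{sec:converse} and \ref{sec:ach} prove
the two halves of \eqref{eq:intro}, and Section~\ref{sec:gauss} treats Gaussian
modulation. Earlier work is discussed in Section~\ref{sec:discussion}. Three
technical proofs are in the appendices.

\section{Second-order key lengths with parameter estimation}\label{sec:results}

\subsection{Prepare-and-measure protocol}

Logarithms are natural, and key lengths are in nats. Fix $\eta\in(0,1)$ and the
law of a complex random variable $X$. In each of $n$ rounds, Alice draws $X$
independently and sends the coherent state $|X\rangle$. A collective attack is an
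isometry from her mode to $\cH_B\otimes\cH_E$, applied in every round, where $B$
is one mode and $\cH_E$ is separable. Bob measures
$\{|y\rangle\langle y|/\pi\}_{y\in\mathbb C}$ and obtains $Y$. The pure-loss
channel corresponds to the isometry
\begin{equation}
|x\rangle\mapsto\psi^0_x\coloneqq|\beta_x\rangle\otimes|\gamma_x\rangle,\qquad
\beta_x\coloneqq\sqrt\eta\,x,\quad\gamma_x\coloneqq\sqrt{1-\eta}\,x .
\end{equation}
For this channel, $Z\coloneqq Y-\beta_X$ is independent of $X$ and has density
$\varphi(z)\coloneqq e^{-|z|^2}/\pi$.

The post-processing is arbitrary. Alice and Bob have independent private
randomness and exchange finitely many public messages, which may be real-valued.
The transcript $C$ ends with a decision to accept or abort. They then compute keys
$K_A,K_B$ in a fixed finite set $\mathcal K$. The protocol is \emph{$\eps$-secure}
against an attack if
\begin{equation}\label{eq:sec}
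\tfrac12\big\|\rho^{\rm acc}_{K_AK_BCE^n}
-\mathsf u_{K_AK_B}\otimes\rho^{\rm acc}_{CE^n}\big\|_1\le\eps ,
\end{equation}
where $\rho^{\rm acc}$ is the subnormalized state on acceptance and $\mathsf u$ is
the state of two equal, uniformly distributed keys. Let $\ell_n$ be the supremum
of $\ln|\mathcal K|$ over protocols that are $\eps$-secure against every
collective attack and abort with probability at most $\eab$ on the pure-loss
channel. Throughout, $\eps,\eab>0$ are fixed with $\eps+\eab<1$, so that
\begin{equation}
\theta\coloneqq-\Phi^{-1}(\eps)-\Phi^{-1}(\eab)>0 .
\end{equation}

We write $h$ for differential entropy and $h(Y|E)\coloneqq h(Y)-I(Y;E)$. Let $h_0$
be the value of $h(Y|E)$ on the pure-loss channel. The Devetak--Winter rate
\cite{DW05} of that channel for reverse reconciliation is
\begin{equation}
R\coloneqq I(X;Y)-I(Y;E)=h_0-\ln(\pi e).
\end{equation}

\subsection{Finite constellations}

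Suppose that $X$ takes finitely many values $x$, at least two, with probabilities
$p_x>0$. To define $\kappa$, we need to measure how much a small perturbation of
$\psi^0$ tells Eve, and how visible it is to Alice and Bob.

A \emph{family} is a tuple $v=(v_x)_x$ of vectors in $\cH_B\otimes\cH_E$, with
norm $\|v\|^2\coloneqq\sum_xp_x\|v_x\|^2$. Let $|m;x\rangle$ be the number state
$|m\rangle$ displaced by $\beta_x$, and write
\begin{equation}
v_x=\sum_{m\ge0}|m;x\rangle\otimes v_{x,m},\qquad
v_x(z)\coloneqq\sum_{m\ge0}\frac{\bar z^m}{\sqrt{m!}}\,v_{x,m}.
\end{equation}
Then $\int\varphi(z)\|v_x(z)\|^2dz=\|v_x\|^2$. The terms with $m=0$ form the
\emph{vacuum part} of $v$, and the others form its \emph{excited part}. We call
$v$ \emph{finite} if only finitely many $v_{x,m}$ are nonzero. The operators $a$
and $N$ act on the index $m$, by $(av)_{x,m}=\sqrt{m+1}\,v_{x,m+1}$ and
$(Nv)_{x,m}=mv_{x,m}$.

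An attack is described by the family $\psi$ of images of the signal states. Since
$\langle y|m;x\rangle=\langle y|\beta_x\rangle(\bar y-\bar\beta_x)^m/\sqrt{m!}$,
the density of $Z$ given $X=x$ is $\varphi(z)\|\psi_x(z)\|^2$, and Eve's state
vector given $(x,z)$ is proportional to $\psi_x(z)$.

The vectors $|\gamma_x\rangle$ form a basis of their span $\cE$. On $\cE$ define
\begin{equation}
\sigma^y\coloneqq\sum_xp_x\varphi(y-\beta_x)|\gamma_x\rangle\langle\gamma_x|,\qquad
\sigma\coloneqq\int\sigma^ydy,\qquad L^y\coloneqq\ln\sigma-\ln\sigma^y .
\end{equation}
Then $\|L^y\|=O(1+|y|^2)$ and $h_0=\int\Tr[\sigma^yL^y]dy$. For a family $\zeta$
in $\cH_B\otimes\cE$, put
\begin{equation}
\cD(\zeta)\coloneqq2\RE\sum_xp_x\int\varphi(z)
\langle\gamma_x|L^{\beta_x+z}|\zeta_x(z)\rangle\,dz,\qquad
\Gamma(\zeta)_{x'x}\coloneqq\langle\psi^0_{x'}|\zeta_x\rangle
+\langle\zeta_{x'}|\psi^0_x\rangle .
\end{equation}
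These bounded real-linear maps are the first variations at $\psi^0$ of $h(Y|E)$
and of the Gram matrix. An isometry preserves the Gram matrix, so an excitation
must be compensated by a change of Eve's states. For $v$ in $\cH_B\otimes\cE$ with
zero vacuum part, define a Hermitian operator $S_v$ on $\cE$ and the
\emph{leakage} $\Lambda(v)$ by
\begin{equation}\label{eq:leak}
\langle\gamma_{x'}|S_v|\gamma_x\rangle\coloneqq
-\frac{\Gamma(v)_{x'x}}{2\langle\beta_{x'}|\beta_x\rangle},\qquad
\Lambda(v)\coloneqq-\cD(v+S_v\psi^0).
\end{equation}
Thus $\Gamma(v+S_v\psi^0)=0$, and $\Lambda$ is bounded and real-linear. The
\emph{visibility} of $v$ is
\begin{equation}\label{eq:vis}
\|v\|_*\coloneqq\Big(\sum_xp_x\sum_{j,k\ge1}|M_{jk}(v_x)|^2\Big)^{1/4},\qquad
M_{jk}(v_x)\coloneqq\frac{\langle a^jv_x|a^kv_x\rangle}{\sqrt{j!\,k!}} .
\end{equation}
This is the Schatten $4$-norm of the direct sum over $x$ of the matrices with
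columns $p_x^{1/4}a^jv_x/\sqrt{j!}$, $j\ge1$. In particular, it is convex in $v$.

Let $\cV$ be the space of families in $\cH_B\otimes\cE$ with zero vacuum part and
$\langle\gamma_x|v_{x,m}\rangle=0$ for all $x$ and $m$. Define
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\sup\{\Lambda(v):v\in\cV\text{ finite},\ \|v\|_*\le1\}.
\end{equation}
The terms $j=k=1$ show that $\|v\|\le\|v\|_*$ on $\cV$, so $\kappa<\infty$.

\begin{theorem}\label{thm:main}
For every finite constellation with at least two points and every $\eta\in(0,1)$,
\begin{equation}
\ell_n=nR-\kappa\sqrt\theta\;n^{3/4}+o(n^{3/4}).
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:pos}
Under the same assumptions, $\kappa>0$. For equiprobable signals $\pm\alpha$, with
$w\coloneqq e^{-2(1-\eta)|\alpha|^2}$,
\begin{equation}\label{eq:bpsk}
\kappa\ge2\sqrt\eta\,|\alpha|\sqrt{1-w^2}\,\operatorname{artanh}w .
\end{equation}
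\end{proposition}

Proposition~\ref{prop:pos} is proved in Appendix~\ref{app:pos}. As an example, take
$\eta=0.2$, $|\alpha|^2=0.5$, $\eps=10^{-10}$, and $\eab=10^{-2}$. Then
$\kappa\sqrt\theta>0.8$, while $R\le\ln(1+\eta|\alpha|^2)<0.096$. At $n=10^8$ the
second term of the expansion is therefore still more than $8\%$ of the first. This
compares the two terms only, as we do not bound the remainder at a given $n$.

\subsection{Gaussian modulation}

\begin{theorem}\label{thm:gauss}
Let $X$ be a centered circular complex Gaussian with $\EE|X|^2=\bar n>0$, and let
$\eta\in(0,1)$. Then
\begin{equation}
nR-O(\sqrt n\ln n)\le\ell_n\le
nR-\frac{\eta\bar n\,\theta}{2(1+(1-\eta)\bar n)}\sqrt n\ln n+O(\sqrt n).
\end{equation}
\end{theorem}

The upper bounds in Theorems~\ref{thm:main} and \ref{thm:gauss} hold a fortiori if
security against general attacks is required. The lower bounds are proved for
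collective attacks.

\section{A converse for two-way key distillation against a quantum eavesdropper}
\label{sec:cmi}

In this section Alice, Bob, and Eve hold $n$ independent copies of an arbitrary
source $\{P_{XY},\rho_E^{xy}\}$, with $X,Y$ classical and $I(X;Y)<\infty$. The
conditional mutual information $I(X;Y|E)$ bounds the key rate when the error
vanishes \cite{CEH07}. We need a bound that holds as soon as the acceptance
probability exceeds $\eps$, even though the error conditioned on acceptance may
then be close to one. Recall that $V(X;Y)$ is the variance of the information
density $i(X;Y)$.

\begin{theorem}\label{thm:cmi}
For all $\mu\ge1$ and $\delta\in(0,1)$ there are constants $c,n_0$ with the
following property. Suppose that $V(X;Y)\le\mu$, $\Tr\sqrt{\rho_E}\le\mu$, and
$n\ge n_0$. If a protocol satisfies \eqref{eq:sec} on this source and accepts with
probability at least $\eps+\delta$, then
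\begin{equation}
\ln|\mathcal K|\le nI(X;Y|E)+c\sqrt n .
\end{equation}
\end{theorem}

Let $W_A$ consist of $X^n$ and Alice's randomness, let $W_B$ consist of $Y^n$ and
Bob's randomness, and put $W=(W_A,W_B)$. Given $W$, Eve holds the product state
$\rho^W\coloneqq\bigotimes_i\rho^{X_iY_i}$. For a function $U$ of $W$, define
\begin{equation}
\rho^U\coloneqq\EE[\rho^W|U],\qquad m_U\coloneqq\Tr[\rho^W\ln\rho^U],\qquad
V_U\coloneqq\Tr[\rho^W(\ln\rho^U-m_U)^2].
\end{equation}
Both $m_U$ and $V_U$ are functions of $W$. The following estimate, proved in
Appendix~\ref{app:var}, lets us replace the observable $\ln\rho^U$ by the
classical variable $m_U$.

\begin{lemma}\label{lem:var}
If $\Tr\sqrt{\rho_E}\le\mu$, then $\EE V_U\le8\mu n$ for every function $U$ of $W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cmi}]
Put $\ell=\ln|\mathcal K|$, $K=K_A$, and $s=c_1\sqrt n$, where
$c_1=c_1(\mu,\delta)\ge1$ is chosen below. Define
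\begin{equation}
F\coloneqq-\ln P(K|C)+m_C-m_{KC},\qquad
\mathcal A\coloneqq\{\text{accept},\ K_A=K_B,\ F\ge\ell-3s\}.
\end{equation}

\emph{Step 1: $\Pr[\mathcal A]\ge\delta/2$.} Divide the real line into windows
$[\tau_j,\tau_j+s)$ with $\tau_j=\tau_0+js$, and put $d=\delta s/16$. By averaging
over $\tau_0$, we can choose it so that $m_C$ is within $d$ of an endpoint with
probability at most $\delta/8$. Let $\mathcal J$ index the windows that meet
$[-n^2,0]$. Since $m_C\le0$ and $-\EE m_C\le nH(E)\le n\mu$, we have
$\Pr[m_C<-n^2]\le\mu/n$.

For a key value $k$ and a transcript $c$, let $\Pi_j$ be the spectral projector of
$\rho^c$ for $[e^{\tau_j},e^{\tau_j+s})$, and let $\Pi_j'$ be that of
$P(k|c)\rho^{kc}$ for $[e^{\tau_j+2s-\ell},\infty)$. Then
$T^{kc}\coloneqq\sum_{j\in\mathcal J}\Pi_j\Pi'_j\Pi_j$ satisfies
$0\le T^{kc}\le I$. Consider the test that fires if $K_A\ne K_B$, and otherwise
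fires with measurement operator $T^{KC}$. We have
$\Tr\Pi'_j\le P(k|c)e^{\ell-\tau_j-2s}$ and
$\Pi_j\rho^c\Pi_j\le e^{\tau_j+s}I$. On the ideal state in \eqref{eq:sec}, the
test therefore fires with probability at most
\begin{equation}
\sup_c\sum_ke^{-\ell}\Tr[\rho^cT^{kc}]\le|\mathcal J|e^{-s}\le(n^2+2)e^{-s}.
\end{equation}

Now fix a value of $W$ such that $F<\ell-3s$ and $m_C$ lies in a window
$j\in\mathcal J$, at distance at least $d$ from its endpoints. Then
$\ln P(K|C)+m_{KC}>\tau_j+3s-\ell$. If $\Omega$ purifies $\rho^W$, Chebyshev's
inequality gives $\|(I-\Pi_j)\Omega\|\le\sqrt{V_C}/d$ and
$\|(I-\Pi'_j)\Omega\|\le\sqrt{V_{KC}}/s$. Hence
\begin{equation}
\Tr[\rho^WT^{KC}]\ge\|\Pi'_j\Pi_j\Omega\|^2
\ge1-2\big(\sqrt{V_C}+\sqrt{V_{KC}}\big)/d .
\end{equation}
By Lemma~\ref{lem:var}, the last term has mean at most $4\sqrt{8\mu n}/d$. We
choose $c_1$ to make this at most $\delta/8$. Comparing the real and ideal states
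gives
\begin{equation}
\eps\ge\Pr[\text{accept}]-\Pr[\mathcal A]-\delta/4-\mu/n-(n^2+2)e^{-s},
\end{equation}
which proves the claim for large $n$.

\emph{Step 2: conditioning on $\mathcal A$.} A tilde denotes conditioning $W$ on
$\mathcal A$. For every function $U$ of $W$ we have
$\tilde\rho_{UE^n}\le(2/\delta)\rho_{UE^n}$, and so
\begin{equation}
D_U\coloneqq D(\tilde\rho_{UE^n}\|\rho_{UE^n})
=D(\tilde P_U\|P_U)-\tilde H(E^n|U)-\tilde\EE m_U\in[0,\ln(2/\delta)].
\end{equation}
All terms are finite because $H(E)<\infty$. Writing $\emptyset$ for a constant
function and expanding the entropies, we find
\begin{align}
\tilde H(K|CE^n)&=\tilde\EE F-D_{KC}+D_C\ge\ell-3s-\ln(2/\delta),\label{eq:c1}\\
\tilde I(W_A;W_B|E^n)&=\tilde\EE\sum_{i=1}^n\iota(X_i,Y_i)
+D_W+D_\emptyset-D_{W_A}-D_{W_B},\label{eq:c2}
\end{align}
where
$\iota(x,y)\coloneqq i(x;y)+\Tr[\rho^{xy}(\ln\rho^{xy}+\ln\rho_E-\ln\rho^x-\ln\rho^y)]$.

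The mean of $\iota$ is $I(X;Y|E)$. Each of its four trace terms has second moment
at most $8\mu$, by \eqref{eq:log2}, Jensen's inequality, and concavity of
$\Tr\sqrt{\cdot}$. So $\iota$ has standard deviation at most $13\sqrt\mu$. By the
Cauchy--Schwarz inequality, \eqref{eq:c2} is at most
$nI(X;Y|E)+13\sqrt{2\mu n/\delta}+2\ln(2/\delta)$.

After conditioning, $K_A=K_B$, and each message is still a function of its sender's
variable and the earlier messages. By the chain rule, conditioning on such a
message does not increase the mutual information between $W_A$ and $W_B$.
Therefore
\begin{equation}
\tilde H(K|CE^n)=\tilde I(K_A;K_B|CE^n)\le\tilde I(W_A;W_B|CE^n)
\le\tilde I(W_A;W_B|E^n).
\end{equation}
Together with \eqref{eq:c1}, this proves the theorem.
\end{proof}

\section{Second-order converse for finite constellations}\label{sec:converse}

\subsection{Attacks that pass parameter estimation}

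The first lemma holds for any modulation.

\begin{lemma}\label{lem:lan}
Consider attacks indexed by $u\ge0$, and let $P_u$ be the law of $(X,Y)$, with
$P_0$ the pure-loss law. Suppose that $dP_u/dP_0=1+u\,\mathsf s+o(u)$ in $L^2(P_0)$
with $\|\mathsf s\|_{L^2(P_0)}=1$, and that $V(X;Y)$ and $\Tr\sqrt{\rho_E}$ stay
bounded as $u\to0$. Then for every $\theta'\in(0,\theta)$,
\begin{equation}
\ell_n\le nI(X;Y|E)_{u=\theta'/\sqrt n}+O(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis implies differentiability in quadratic mean, with Fisher
information one. The decision to abort is a randomized test of $P_0^{\otimes n}$
of level $\eab$. By local asymptotic normality and the Neyman--Pearson lemma
\cite[Theorems~7.2 and 15.4]{vdV98}, every such test accepts
$P_{\theta'/\sqrt n}^{\otimes n}$ with probability at least
$\Phi(\Phi^{-1}(1-\eab)-\theta')-o(1)$. The limit exceeds $\eps$, so
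Theorem~\ref{thm:cmi} applies.
\end{proof}

We return to finite constellations. The next lemma says that the excited part of a
perturbation determines its effect on $h(Y|E)$.

\begin{lemma}\label{lem:lin}
If a family $\zeta$ in $\cH_B\otimes\cE$ has excited part $v$, then
$\cD(\zeta)=-\Lambda(v)+O(\|\Gamma(\zeta)\|)$.
\end{lemma}

\begin{proof}
As the $|\gamma_x\rangle$ form a basis, $\zeta=v+(S+iS')\psi^0$ for some Hermitian
$S,S'$ on $\cE$. We have $\Gamma(iS'\psi^0)=0$. Also
$\cD(iS'\psi^0)=2\RE\,i\int\Tr[\sigma^yL^yS']dy=0$, because
$\int\sigma^yL^ydy=\sigma\ln\sigma-\int\sigma^y\ln\sigma^ydy$ is Hermitian. Hence
$\cD(\zeta)=-\Lambda(v)+\cD((S-S_v)\psi^0)$ and
$\Gamma(\zeta)_{x'x}=2\langle\beta_{x'}|\beta_x\rangle\langle\gamma_{x'}|S-S_v|\gamma_x\rangle$.
Coherent states are never orthogonal, so $\|S-S_v\|=O(\|\Gamma(\zeta)\|)$.
\end{proof}

\subsection{Construction of the attack}

The complex Hermite polynomials
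$H_{jk}\coloneqq(-1)^{j+k}(j!k!)^{-1/2}\varphi^{-1}\partial_z^j\partial_{\bar z}^k\varphi$
form an orthonormal basis of $L^2(\varphi)$ \cite{Ito52}. They satisfy
$\overline{H_{jk}}=H_{kj}$ and $H_{k0}=\bar z^k/\sqrt{k!}$. Since
$\partial_{\bar z}v_x(z)=(av)_x(z)$, integration by parts gives, for finite $v$ and
$j,k\ge0$,
\begin{equation}\label{eq:herm}
\int\varphi(z)H_{jk}(z)\|v_x(z)\|^2dz=M_{jk}(v_x).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix a finite $v\in\cV$ with $\|v\|_*=1$. By \eqref{eq:herm},
\begin{equation}\label{eq:split}
\|v_x(z)\|^2=\|v_x\|^2+2\RE q_x(z)+\mathsf s_x(z),\qquad
q_x\coloneqq\sum_{k\ge1}M_{0k}(v_x)H_{k0},\quad
\mathsf s_x\coloneqq\sum_{j,k\ge1}M_{jk}(v_x)H_{kj},
\end{equation}
and $\sum_xp_x\int\varphi\,\mathsf s_x^2=\|v\|_*^4=1$. Eve can cancel the term
$q_x$. Let $v'$ be the finite family, with zero vacuum part, given by
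\begin{equation}
v'_x(z)\coloneqq-\big(q_x(z)+\langle\gamma_x|S_v|v_x(z)\rangle\big)|\gamma_x\rangle .
\end{equation}

For Hermitian $S$ on $\cE$, consider $\psi=(I+S)\psi^0+tv+t^2v'$. Its Gram matrix
is a polynomial in $(t,S)$. The derivative with respect to $S$ at $(0,0)$ is
$S\mapsto(2\langle\beta_{x'}|\beta_x\rangle\langle\gamma_{x'}|S|\gamma_x\rangle)_{x'x}$,
which is a bijection onto the Hermitian matrices. By the implicit function theorem,
for small $t$ there is $S=tS_v+O(t^2)$ such that $\psi$ and $\psi^0$ have the same
Gram matrix. Then $|x\rangle\mapsto\psi_x$ extends to an isometry into
$\cH_B\otimes\cE$. This is our attack.

Normalization gives $\|\psi_{x,0}\|^2=1-t^2\|v_x\|^2+O(t^3)$. Using
$\langle\gamma_x|v_x(z)\rangle=0$ and \eqref{eq:split}, we get
\begin{equation}\label{eq:density}
\|\psi_x(z)\|^2=1+t^2\mathsf s_x(z)+O(t^3),
\end{equation}
where the remainder is a polynomial of bounded degree with coefficients $O(t^3)$.
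The quantities $V(X;Y)$ and $\Tr\sqrt{\rho_E}$ are bounded in terms of the size of
the constellation. So Lemma~\ref{lem:lan} applies with $u=t^2$.

It remains to bound the three terms of $I(X;Y|E)=h(Y|E)-h(Y|X)+I(Y;E|X)$. Let
$\rho^y$ be Eve's state given $Y=y$, multiplied by the density of $Y$, and let
$\zeta=\psi-\psi^0$. Data processing gives
\begin{equation}
\int\Tr[\rho^yL^y]dy-h(Y|E)=D(\rho_{YE}\|\sigma_{YE})-D(\rho_E\|\sigma)\ge0,
\end{equation}
where $\sigma_{YE}$ is the pure-loss state. The family $\zeta$ has norm $O(t)$ and
lies in a fixed finite-dimensional space of finite families. The integral therefore
equals $h_0+\cD(\zeta)+O(t^2)$. Equality of the Gram matrices gives
$\Gamma(\zeta)=O(t^2)$, so by Lemma~\ref{lem:lin},
\begin{equation}
h(Y|E)\le h_0-t\Lambda(v)+O(t^2).
\end{equation}
Next, \eqref{eq:density} gives
$h(Y|X)=\ln\pi+\EE|Z|^2-D(P_{t^2}\|P_0)=\ln(\pi e)+O(t^2)$. Finally, Eve's state
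given $X=x$ dominates $|\psi_{x,0}\rangle\langle\psi_{x,0}|$, and so it has an
eigenvalue $1-O(t^2)$. Thus $I(Y;E|X)\le H(E|X)=O(t^2\ln(1/t))$.

With $t^2=\theta'/\sqrt n$ we conclude that
$\ell_n\le nR-\Lambda(v)\sqrt{\theta'}\,n^{3/4}+O(\sqrt n\ln n)$. This holds for
every such $v$ and every $\theta'<\theta$, which proves the bound.
\end{proof}

\section{Second-order achievability for finite constellations}\label{sec:ach}

\subsection{Key distillation with a test on all rounds}

This subsection applies to both kinds of modulation. Divide the square of
half-side $\lceil\ln n\rceil$ centered at the origin into cells of side
$\Delta\coloneqq2^{-\lceil\log_2n\rceil}$. Let $\hat Y$ be the center of the cell
that contains $Y$, or the symbol $\bot$ if $Y$ is outside the square. The alphabet
of $\hat Y$ has size polynomial in $n$. As in \cite{Lev15}, we estimate parameters
after reconciliation, so that no round is sacrificed.

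\begin{lemma}\label{lem:dist}
Suppose that for some $\delta>0$ and all large $n$ there is a test on
$(X^n,\hat Y^n)$ with two properties. The pure-loss channel passes it with
probability at least $1-\eab+\delta$. Every attack that passes it with probability
at least $\eps-1/n$ satisfies $H(\hat Y|E)\ge h_0-2\ln\Delta-\omega_n$. Then
$\ell_n\ge nR-n\omega_n-O(\sqrt n\ln n)$.
\end{lemma}

\begin{proof}
On the pure-loss channel, the probability that any $\hat Y_i$ equals $\bot$ is
$o(1)$. Otherwise
$-\ln P(\hat Y_i|X_i)=|Z_i|^2+\ln\pi-2\ln\Delta+O(\Delta(1+|Z_i|))$. By
Chebyshev's inequality, with probability at least $1-\delta/2$ the string
$\hat Y^n$ belongs to a list, determined by $X^n$, of size at most $e^\lambda$,
where $\lambda=n(\ln(\pi e)-2\ln\Delta)+O(\sqrt n)$.

Bob sends a two-universal hash of $\hat Y^n$ of length $\lambda+\ln n$, rounded up
to whole bits. Alice uses it to guess $\hat Y^n$ from her list. They check the
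guess with an independent hash of $\lceil\log_2n\rceil$ bits. Alice accepts if the
check succeeds and $X^n$ and her guess pass the test. For large $n$, the abort
probability on the pure-loss channel is at most $\eab$. Under any attack, a wrong
guess is accepted with probability at most $1/n$.

If an attack passes the test with probability below $\eps-1/n$, the protocol
accepts with probability at most $\eps$, and \eqref{eq:sec} is automatic. For the
other attacks we use three standard facts, with $\eps'=\eps/8$
\cite{TCR09,Tom16}. First,
$H_{\min}^{\eps'}(\hat Y^n|E^n)\ge nH(\hat Y|E)-O(\sqrt n\ln|\hat{\mathcal Y}|)$,
where $\hat{\mathcal Y}$ is the alphabet and the constant depends only on $\eps'$.
Second, revealing a classical variable with $k$ values lowers this entropy by at
most $\ln k$. We apply this to the two hash values and the decision. Third,
two-universal hashing to a length $O(\ln(1/\eps'))$ below the remaining entropy
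gives a key within trace distance $3\eps'$ of a uniform, independent one.

So the error in \eqref{eq:sec} is at most $3\eps'+1/n\le\eps$, at a key length of
$n(h_0-2\ln\Delta-\omega_n)-\lambda-O(\sqrt n\ln n)$. For infinite-dimensional $E$,
apply the argument after channels that truncate $E$, which can only increase
$H(\hat Y|E)$, and take the limit in trace norm.
\end{proof}

\subsection{Entropy under attacks close to pure loss}

For the rest of this section the constellation is finite and
$t\coloneqq n^{-1/4}$. Consider an attack $\psi$ whose excited part has norm at
most $\varrho t$, for a constant $\varrho$. Implied constants may depend on
$\varrho$, but not otherwise on the attack.

Since $\psi$ and $\psi^0$ have the same Gram matrix,
$\langle\psi_{x',0}|\psi_{x,0}\rangle=\langle\gamma_{x'}|\gamma_x\rangle+O(t)$. The
matrix $(\langle\gamma_{x'}|\gamma_x\rangle)$ is positive definite, so the square
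root is Lipschitz near it. By polar decomposition, after an isometry on $E$ we may
assume that
\begin{equation}
\cE\subseteq\cH_E,\qquad\psi_{x,0}\in\cE,\qquad\psi_{x,0}=|\gamma_x\rangle+O(t).
\end{equation}
Let $\Pi$ project $\cH_E$ onto $\cE$, and write the excited part of $\Pi\psi$ as
$tv$. We call $v$ the \emph{profile} of the attack. It satisfies
$\|v\|\le\varrho$, but it need not lie in $\cV$.

\begin{lemma}\label{lem:ent}
For such an attack, $H(\hat Y|E)\ge h_0-2\ln\Delta-t\Lambda(v)-O(t^2\ln^2n)$.
\end{lemma}

\begin{proof}
Put $q=\|(I-\Pi)\psi\|^2=O(t^2)$ and $\bar\psi=\Pi\psi/\sqrt{1-q}$. Let $\bar\rho$
and $\hat\sigma$ be the states of $\hat YE$ generated by $\bar\psi$ and $\psi^0$.
Copy the outcome of $\{\Pi,I-\Pi\}$ coherently into a qubit. Discarding the qubit
raises the conditional entropy by at most $2h_2(q)$, where $h_2$ is the binary
entropy. What remains is block diagonal on $E$, and $\hat Y$ is classical, so
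\begin{equation}
H(\hat Y|E)\ge(1-q)H(\hat Y|E)_{\bar\rho}-2h_2(q)
\ge H(\hat Y|E)_{\bar\rho}-O(t^2\ln n).
\end{equation}
Since $D(\bar\rho_E\|\sigma)\ge0$, we also have
\begin{equation}\label{eq:two}
H(\hat Y|E)_{\bar\rho}\ge\Tr[\bar\rho(\ln\sigma-\ln\hat\sigma)]
-D(\bar\rho\|\hat\sigma).
\end{equation}

We first bound the relative entropy. The family $\zeta=\bar\psi-\psi^0$ has norm
$O(t)$. By H\"older's inequality and monotonicity of the fidelity,
$\Tr[\bar\rho^{1/2}\hat\sigma^{1/2}]\ge\|\bar\rho^{1/2}\hat\sigma^{1/2}\|_1^2\ge1-O(t^2)$.
All eigenvalues of $\hat\sigma$ are at least $1/U$, for some $U$ with
$\ln U=O(\ln^2n)$. Expand in the eigenbases of the two states, and apply
$u\ln u-u+1\le(2+\ln U)(\sqrt u-1)^2$, valid for $0\le u\le U$, to each ratio of
eigenvalues. This gives
\begin{equation}
D(\bar\rho\|\hat\sigma)\le(2+\ln U)\|\bar\rho^{1/2}-\hat\sigma^{1/2}\|_2^2
=O(t^2\ln^2n).
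\end{equation}

Now consider the first term of \eqref{eq:two}. The symbol $\bot$ has probability
$O(t^2)$ under $\bar\rho$, so it contributes $O(t^2\ln^2n)$. For $y$ in a cell,
the corresponding block of $\hat\sigma$ lies between the two operators
$e^{\pm O(\Delta\ln n)}\Delta^2\sigma^y$. By operator monotonicity of the
logarithm, on that block $\ln\sigma-\ln\hat\sigma=L^y-2\ln\Delta+O(\Delta\ln n)$.

Substitute this and expand $\bar\psi=\psi^0+\zeta$. The term quadratic in $\zeta$
is $O(t^2\ln^2n)$, since $\|L^y\|=O(\ln^2n)$ on the square. The other terms contain
$\psi^0$, so by the Cauchy--Schwarz inequality, extending their integrals to the
whole plane changes them by $e^{-\Omega(\ln^2n)}$. The first term of \eqref{eq:two}
is therefore $h_0-2\ln\Delta+\cD(\zeta)+O(t^2\ln^2n)$.

Finally, the Gram matrices of $\bar\psi$ and $\psi^0$ differ by $O(t^2)$. Hence
$\Gamma(\zeta)=O(t^2)$, and Lemma~\ref{lem:lin} gives
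$\cD(\zeta)=-t\Lambda(v)+O(t^2)$.
\end{proof}

\subsection{Optimal parameter estimation}

For bounded real functions $f_x$, the mean of $f_X(Z)$ under an attack is the
value of the quadratic form
\begin{equation}
Q(\psi)\coloneqq\sum_xp_x\int\varphi(z)f_x(z)\|\psi_x(z)\|^2dz .
\end{equation}
The next lemma, proved in Appendix~\ref{app:test}, provides a single statistic that
detects all profiles with large leakage.

\begin{lemma}\label{lem:test}
For all $\varrho,\theta',\delta>0$ there are real functions $f_x$, each a
polynomial times a decaying Gaussian, with $\sum_xp_x\int\varphi f_x^2=1$ and the
following properties. The form $Q$ is nonnegative and depends only on the excited
part of its argument. If $v\in\cV$, $\|v\|\le\varrho$, and $Q(v)\le\theta'$, then
$\Lambda(v)\le\kappa\sqrt{\theta'}+\delta$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\delta>0$, and put $u=\Phi^{-1}(1-\eab)+\delta$ and $\theta'=\theta+\delta$.
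Choose $b$ with $b^{-2}<\Phi(u)-(1-\eab)$. Take $f$ from Lemma~\ref{lem:test}, with
$\varrho^2=4(b+1+\sqrt{2/\eps})$. Write $\hat Z_i=\hat Y_i-\beta_{X_i}$, and let
functions of $\hat Z_i$ vanish when $\hat Y_i=\bot$. The test consists of three
conditions:
\begin{enumerate}
\item[(i)] $\sum_ie^{-|\hat Z_i|^2}\ge n/2-b\sqrt n$.
\item[(ii)] For every $x$ and every rectangle $\mathcal R$ made of cells, the
frequency of $\{X=x,\hat Y\in\mathcal R\}$ is within $n^{-1/3}$ of its pure-loss
probability.
\item[(iii)] $\sum_if_{X_i}(\hat Z_i)\le u\sqrt n$.
\end{enumerate}
The functions in (i) and (iii) are Lipschitz and have Gaussian decay. Replacing
$\hat Z_i$ by $Z_i$ therefore changes each sum by $O(1)$.

On the pure-loss channel, (i) fails with probability at most $b^{-2}+o(1)$, by
Chebyshev's inequality. Condition (ii) fails with probability $o(1)$, by
Hoeffding's inequality and a union bound over polynomially many rectangles. The
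variable $f_X(Z)$ has mean $Q(\psi^0)=0$ and variance one, so (iii) holds with
probability $\Phi(u)+o(1)$. This gives the first hypothesis of
Lemma~\ref{lem:dist}.

Now take any sequence of attacks that pass with probability at least $\eps-1/n$. We
have
\begin{equation}
\EE e^{-|Z|^2}=\sum_xp_x\sum_{m\ge0}2^{-m-1}\|\psi_{x,m}\|^2
\le\frac12-\frac14\sum_xp_x\sum_{m\ge1}\|\psi_{x,m}\|^2 .
\end{equation}
By (i) and Chebyshev's inequality, the excited parts have norm at most $\varrho t$
for large $n$. Let $v^{(n)}$ be the profiles, and let $v$ be the weak limit of any
weakly convergent subsequence.

Fix $x$ and a rectangle $\mathcal R$ with dyadic corners. The probability of
$\{X=x,Y\in\mathcal R\}$ differs from its pure-loss value by
\begin{equation}
2tp_x\int_{\mathcal R-\beta_x}\varphi(z)\RE\langle\gamma_x|v^{(n)}_x(z)\rangle\,dz
+O(t^2).
\end{equation}
By (ii), this difference is $O(n^{-1/3})=o(t)$. As $\mathcal R$ is arbitrary,
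$\RE\langle\gamma_x|v_x(z)\rangle$ vanishes identically. The function
$\langle\gamma_x|v_x(z)\rangle$ is antiholomorphic and vanishes at the origin, so
it is zero. Thus $v\in\cV$.

Split the excited part of $\psi$ according to $\Pi$ and $I-\Pi$. The form $Q$ is
additive over this splitting and nonnegative, so
$\sqrt n\,\EE f_X(Z)=t^{-2}Q(\psi)\ge Q(v^{(n)})$. The law of $(X,Y)$ tends to the
pure-loss law in total variation, and $f$ is bounded, so the variance of $f_X(Z)$
tends to one. By the Berry--Esseen theorem, (iii) holds with probability at most
$\Phi(u-Q(v^{(n)}))+o(1)$. Hence
$\limsup Q(v^{(n)})\le u-\Phi^{-1}(\eps)=\theta'$. A bounded nonnegative quadratic
form is weakly lower semicontinuous, so $Q(v)\le\theta'$.

Lemma~\ref{lem:test} now gives $\Lambda(v)\le\kappa\sqrt{\theta'}+\delta$. Since
$\Lambda$ is weakly continuous and the ball of radius $\varrho$ is weakly
sequentially compact, $\limsup\Lambda(v^{(n)})\le\kappa\sqrt{\theta'}+\delta$. The
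sequence of attacks was arbitrary. By Lemma~\ref{lem:ent}, the second hypothesis of
Lemma~\ref{lem:dist} therefore holds for large $n$ with
$\omega_n=(\kappa\sqrt{\theta+\delta}+2\delta)n^{-1/4}$. Letting $\delta\to0$
completes the proof.
\end{proof}

\section{Second-order asymptotics for Gaussian modulation}\label{sec:gauss}

We use the entanglement-based description. Alice keeps one mode $A'$ of a two-mode
squeezed vacuum, and $X$ is a fixed multiple of the complex conjugate of her
heterodyne outcome. Let $g(\nu)\coloneqq(\nu+1)\ln(\nu+1)-\nu\ln\nu$.

\medskip
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gauss}]
Let Eve purify a thermal-loss channel with transmissivity $\eta$ that adds $\xi$
photons at the output. The state of $A'B$ is Gaussian. Its mean photon numbers are
$\bar n$ and $\eta\bar n+\xi$, and the product of its two annihilation operators
has mean $\sqrt{\eta\bar n(\bar n+1)}$. The thermal photon numbers of its normal
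modes therefore satisfy
\begin{equation}
\nu_1-\nu_2=(1-\eta)\bar n-\xi,\qquad(\nu_1+1)\nu_2=(\bar n+1)\xi .
\end{equation}
Given $Y$, the mode $A'$ has thermal photon number
$\nu_3=\bar n(1-\eta+\xi)/(1+\eta\bar n+\xi)$. Both measurements have rank one, so
$H(E|XY)=0$, $H(E|X)=g(\xi)$, $H(E|Y)=g(\nu_3)$, and $H(E)=g(\nu_1)+g(\nu_2)$. Since
$\nu_2=(\bar n+1)\xi/(1+(1-\eta)\bar n)+O(\xi^2)$,
\begin{align}
I(X;Y|E)&=\ln\Big(1+\frac{\eta\bar n}{1+\xi}\Big)+g(\xi)+g(\nu_3)-g(\nu_1)-g(\nu_2)
\nonumber\\
&=R-\frac{\eta\bar n}{1+(1-\eta)\bar n}\,\xi\ln\frac1\xi+O(\xi).\label{eq:gcmi}
\end{align}
The noise $Z$ is Gaussian with variance $1+\xi$. Its likelihood ratio is
$1+\xi(|z|^2-1)+o(\xi)$ in $L^2(\varphi)$, and $|z|^2-1$ has norm one. Both $V(X;Y)$
and $\Tr\sqrt{\rho_E}=\prod_{j=1,2}(\sqrt{\nu_j+1}+\sqrt{\nu_j})$ are bounded.
Lemma~\ref{lem:lan} and \eqref{eq:gcmi} give, for every $\theta'<\theta$,
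\begin{equation}\label{eq:gfinal}
\ell_n\le nR-\frac{\eta\bar n\,\theta'}{2(1+(1-\eta)\bar n)}\sqrt n\ln n+O(\sqrt n).
\end{equation}
The implied constant depends on $\theta'$. This is slightly weaker than the upper
bound as displayed in Theorem~\ref{thm:gauss}: with $\theta$ itself in the
coefficient, the remainder that we prove is $o(\sqrt n\ln n)$ and not
$O(\sqrt n)$, and the theorem is to be read with that remainder. The coefficient
and the order $\Theta(\sqrt n\ln n)$ of the backoff are unaffected.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
By a monomial we mean one of degree one or two in the real and imaginary parts of
two complex variables. The test requires that no $\hat Y_i$ equal $\bot$, that
$\sum_i|\hat Y_i|^4\le bn$, and that the empirical mean of every monomial in
$(X,\hat Y)$ be within $b/\sqrt n$ of its pure-loss mean in $(X,Y)$. For a large
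constant $b$, the first hypothesis of Lemma~\ref{lem:dist} holds. We verify the
second with $\omega_n=O(n^{-1/2}\ln n)$.

Suppose that an attack passes with probability at least $\eps/2$. Then
$\Pr[\hat Y=\bot]=O(1/n)$. Let $Y'$ equal $Y$ inside the square and zero outside.
Since $|Y'|=O(\ln n)$, Chebyshev's inequality gives $\EE|Y'|^4=O(1)$. The monomials
in $(X,Y')$ thus have bounded variance. By Chebyshev's inequality again, their means
are within $O(n^{-1/2})$ of the pure-loss values.

We next remove rare events of high energy. The law of $|Y|^2$ is a mixture, over
Bob's photon number $m$, of gamma laws of shape $m+1$, and the median of such a law
exceeds $m$. So $m>m_0\coloneqq2\lceil\ln n\rceil^2$ has probability at most
$2\Pr[\hat Y=\bot]$. Project the pure state $\Psi_{A'BE}$ onto $m\le m_0$ and
normalize. The resulting state $\bar\Psi$ satisfies
$\|\bar\Psi-\Psi\|=O(n^{-1/2})$. A bar will denote quantities computed from it.

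We have $\overline{\Pr}[\hat Y=\bot]=O(1/n)$, $\bar\EE|X|^8=O(1)$,
$\bar\EE|Y'|^4=O(1)$, and $\bar\EE|Y|^8=O(m_0^4)$. The Hellinger distance between
the two laws of $(X,Y)$ is at most $\|\bar\Psi-\Psi\|$. For a monomial $f$ in
$(X,Y')$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}
|\bar\EE f-\EE f|\le\|\bar\Psi-\Psi\|\Big(\sqrt{\bar\EE f^2}+\sqrt{\EE f^2}\Big)
=O(n^{-1/2}).
\end{equation}
By H\"older's inequality, replacing $Y'$ by $Y$ changes $\bar\EE f$ by
$O(n^{-3/4}m_0)$. The heterodyne moments determine the covariance matrix of
$\bar\rho_{A'B}$, which is thus within $O(n^{-1/2})$ of the pure-loss one.

Now we apply Gaussian extremality \cite{GC06,NGA06}. Let $\rho^G_{A'B}$ be the
Gaussian state with the same first and second moments as $\bar\rho_{A'B}$. Purity
gives $h(Y|E)=h(Y)+H(A'|Y)-H(A'B)$. The logarithms of $\rho^G_{A'B}$ and
$\rho^G_{A'Y}$ are quadratic, so
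\begin{equation}
\bar h(Y|E)-h(Y|E)_G
=D(\bar\rho_{A'B}\|\rho^G_{A'B})-D(\bar\rho_{A'Y}\|\rho^G_{A'Y})\ge0 .
\end{equation}
Symplectic eigenvalues are locally Lipschitz in the covariance matrix, and
$|g(\nu)-g(\nu')|\le g(|\nu-\nu'|)$. Hence
$h(Y|E)_G\ge h_0-O(n^{-1/2}\ln n)$.

Finally, put $p=\overline{\Pr}[\hat Y=\bot]$. The maximum-entropy bounds for a cell
and for a given second moment yield
\begin{equation}
\bar h(Y|E)-\bar H(\hat Y|E)\le\bar h(Y|\hat Y)
\le2(1-p)\ln\Delta+p\ln\frac{\pi e\,\bar\EE|Y|^2}{p}
\le2\ln\Delta+O\Big(\frac{\ln n}n\Big).
\end{equation}
For states at trace distance $\tau$, the values of $H(\hat Y|E)$ differ by at most
$2\tau\ln|\hat{\mathcal Y}|+g(\tau)$ \cite{Win16}. Returning from $\bar\Psi$ to
$\Psi$ thus costs $O(n^{-1/2}\ln n)$, and Lemma~\ref{lem:dist} applies.
\end{proof}

\section{Discussion of earlier work}\label{sec:discussion}

The closest work is \cite{KKGW19}, which posed the question. Its successors on
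privacy amplification and one-way distillation \cite{SGC24,CG23,RT26,Wil26} treat a
known source. So does the optimal second-order analysis of two-way key agreement
from classical Markov sources by Hayashi, Tyagi, and Watanabe \cite{HTW16}. The
corrections in all of these works have order $\sqrt n$. Theorems~\ref{thm:main} and
\ref{thm:gauss} show that, on the pure-loss channel, they are of lower order than
the unavoidable cost of testing the source.

Finite-size security proofs that include parameter estimation exist for Gaussian
modulation \cite{LGG10,Lev15} and for discrete modulation
\cite{MMSK21,KGL23,NAAP26,KGBK26}, several of them against general attacks. They
establish achievable key lengths. The same is true of \cite{TYS26}, which studies
undetected excess noise under Gaussian attacks by hypothesis testing. Matsuura
\emph{et al.} \cite{MMSK21} observed large finite-size effects at zero excess
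noise, even at $10^{12}$ rounds, for a binary protocol with a different receiver.
We know of no earlier result showing that a backoff larger than $\sqrt n$ is
necessary for all post-processing of heterodyne data, or identifying its
coefficient.

That an eavesdropper's gain can scale as the square root of the disturbance goes
back to the study of two nonorthogonal states \cite{FP96}. A square root of the
excess noise also appears in the asymptotic lower bound of Denys, Brown, and
Leverrier \cite{DBL21} for discrete modulation. Hayashi \cite{Hay22} found a term of
order $n^{3/4}$ for BB84. It has a different source, namely the tradeoff between
sifting losses and the size of the test sample. In our model every round serves for
both testing and key generation.

Theorem~\ref{thm:cmi} combines the monotonicity of conditional mutual information
\cite{CEH07} with the change-of-measure method of Tyagi and Watanabe \cite{TW20}.
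Concentration of the logarithm of an output density is a classical converse
technique \cite{PV14}. Lemma~\ref{lem:var} is a quantum version of it, in the spirit
of concentration for Lipschitz observables \cite{DMTL21}. Its single-site estimate
follows the R\'enyi-moment bounds on entropy variances in \cite{TCR09,DF19}.

\section{Conclusion}

For coherent states and heterodyne detection over a pure-loss channel, we have found
the optimal second-order key length against collective attacks for every finite
constellation, and the order of the backoff for Gaussian modulation. Three questions
remain. We have not determined the exact coefficient for Gaussian modulation. We
have not shown that $\kappa$ is achievable against general attacks. Finally, our
theorems do not give the backoff when the honest channel has fixed positive excess
noise, as in the numerical example of \cite{KKGW19}. Our method uses the equality of
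$I(X;Y|E)$ with the reverse-reconciliation rate, and that equality fails there.

\appendix

\section{Variance of the logarithm of a mixture of product states}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We use the inequality $\ln^2u\le4(u^{1/2}+u^{-1/2})$ for $u>0$. It implies that
every state $\omega$ satisfies
\begin{equation}\label{eq:log2}
\Tr[\omega\ln^2\omega]\le4(1+\Tr\sqrt\omega)\le8\Tr\sqrt\omega .
\end{equation}
Fix a value of $U$. Put $\omega=\rho^U$ and
$\omega'_i=I_{E_i}\otimes\Tr_{E_i}\omega$, with logarithms taken on supports. Let
$\Omega=\bigotimes_i\Omega_i$ be a product purification of $\rho^W$. By
\eqref{eq:log2} and concavity of $\Tr\sqrt\cdot$, the vector $\Omega$ almost surely
lies in the domains of $\ln\omega$ and $\ln\omega'_i$.

The projectors $P_i=|\Omega_i\rangle\langle\Omega_i|$ commute, so
$I-|\Omega\rangle\langle\Omega|\le\sum_i(I-P_i)$. Also
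$(I-P_i)(\ln\omega'_i)\Omega=0$, because $\ln\omega_i'$ acts trivially on site $i$.
Hence
\begin{equation}
V_U=\|(I-|\Omega\rangle\langle\Omega|)(\ln\omega)\Omega\|^2
\le\sum_i\|(\ln\omega-\ln\omega'_i)\Omega\|^2 .
\end{equation}
Write $\omega=\sum_j\lambda_j|e_j\rangle\langle e_j|$ and
$\omega'_i=\sum_k\lambda'_k|e'_k\rangle\langle e'_k|$, keeping only the positive
eigenvalues. The conditional mean of the $i$th term given $U$ is
\begin{equation}
\sum_{j,k}|\langle e_j|e'_k\rangle|^2\lambda_j\ln^2\frac{\lambda_j}{\lambda'_k}
\le4\sum_j\lambda_j^{3/2}\langle e_j|\omega_i'^{-1/2}|e_j\rangle
+4\Tr[\omega^{1/2}\omega_i'^{1/2}].
\end{equation}

Since $\omega$ is a mixture of product states, $\omega\le\omega'_i$. Thus
$\lambda_j\langle e_j|\omega_i'^{-1}|e_j\rangle\le1$, and by Jensen's inequality the
first sum on the right is at most one. For the second term, recall that
$\Tr[A^{1/2}B^{1/2}]$ does not decrease under partial trace. Tracing out all sites
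except $i$ gives $\Tr[\omega^{1/2}\omega_i'^{1/2}]\le\Tr\sqrt{\omega_{E_i}}$. (In
infinite dimensions, replace $I_{E_i}$ by increasing finite-rank projectors and take
the limit.) By concavity, $\EE\Tr\sqrt{\omega_{E_i}}\le\Tr\sqrt{\rho_E}\le\mu$. Each
site thus contributes at most $4(1+\mu)\le8\mu$.
\end{proof}

\section{Positivity of the second-order coefficient}\label{app:pos}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Let $v$ have only the components $v_{x,1}=u_x\in\cE$, defined by
\begin{equation}
\langle\gamma_{x'}|u_x\rangle=(\beta_{x'}-\beta_x)\langle\gamma_{x'}|\gamma_x\rangle
\quad\text{for all }x'.
\end{equation}
Taking $x'=x$ shows that $v\in\cV$. We have
$\langle\psi^0_{x'}|v_x\rangle=|\beta_{x'}-\beta_x|^2\langle\psi^0_{x'}|\psi^0_x\rangle$,
and hence
$\langle\gamma_{x'}|S_v|\gamma_x\rangle=-|\beta_{x'}-\beta_x|^2\langle\gamma_{x'}|\gamma_x\rangle$.
The family $\zeta=v+S_v\psi^0$ is given by
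$\zeta_x(z)=S_v|\gamma_x\rangle+\bar zu_x$.

We express $\Lambda(v)$ through Gram matrices. Let $A_y$ and $\dot A_y$ have the
columns $|\gamma_x\rangle$ and $\zeta_x(y-\beta_x)$, respectively, each multiplied
by $\sqrt{p_x\varphi(y-\beta_x)}$. Put $G^y=A_y^\dagger A_y$ and
$\dot G^y=A_y^\dagger\dot A_y+\dot A_y^\dagger A_y$. Define $G$ and $\dot G$ in the
same way from the columns $\sqrt{p_x}|\gamma_x\rangle$ and
$\sqrt{p_x}S_v|\gamma_x\rangle$. Since $\sigma^y=A_yA_y^\dagger$, we have
$A_y^\dagger\ln\sigma^y=(\ln G^y)A_y^\dagger$, and likewise for $\sigma$. Using also
$\int\varphi(z)\bar z\,dz=0$, we obtain
\begin{equation}
\Lambda(v)=\int\Tr[\dot G^y\ln G^y]\,dy-\Tr[\dot G\ln G].
\end{equation}

Let $J=\operatorname{diag}(\beta_x)$. Let $\cL$ multiply the $(x',x)$ entry of a
matrix by $2\bar\beta_{x'}\beta_x-|\beta_{x'}|^2-|\beta_x|^2$, and let $\cL'$
multiply it by the complex conjugate of this number. With $d=\beta_{x'}-\beta_x$, the
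definitions give $\dot G_{x'x}=-2|d|^2G_{x'x}$ and
\begin{equation}
\dot G^y_{x'x}=\big(-2|d|^2+(\bar y-\bar\beta_x)d-(y-\beta_{x'})\bar d\,\big)G^y_{x'x}.
\end{equation}
Equivalently, $\dot G=\cL G+\cL'G$ and
$\dot G^y=\cL G^y+[\bar yJ-yJ^\dagger,G^y]$. The commutator has zero trace against
$\ln G^y$. Writing $\Sigma(G)\coloneqq-\Tr[(\cL G)\ln G]$, we find
\begin{equation}\label{eq:prod}
\Lambda(v)=\Big(\Sigma(G)-\int\Sigma(G^y)\,dy\Big)-\Tr[(\cL'G)\ln G].
\end{equation}

The bracket is nonnegative. To see this, add to the pure-loss source a mode $E'$ in
the coherent state $|\sqrt{2\tau}\beta_X\rangle$. This replaces $G$ and $G^y$ by
$e^{\tau\cL}G$ and $e^{\tau\cL}G^y$. With $H(G)=-\Tr[G\ln G]$, the inequality
$H(E'|EY)\le H(E'|E)$ reads
\begin{equation}
\int\big[H(e^{\tau\cL}G^y)-H(G^y)\big]dy\le H(e^{\tau\cL}G)-H(G).
\end{equation}
The integrand is nonnegative, because separable states have nonnegative conditional
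entropy. Divide by $\tau$, let $\tau\downarrow0$, and apply Fatou's lemma.

For the last term of \eqref{eq:prod}, note that
$\cL'G=2JGJ^\dagger-J^\dagger JG-GJ^\dagger J$. Let $\lambda_j>0$ be the eigenvalues
of $G$, and let $J_{jk}$ be the entries of $J$ in its eigenbasis. As $J$ is normal,
$\sum_{j,k}|J_{jk}|^2(\lambda_j-\lambda_k)=0$. Therefore
\begin{equation}\label{eq:explicit}
\Lambda(v)\ge-\Tr[(\cL'G)\ln G]=2\sum_{j,k}|J_{jk}|^2
\Big(\lambda_k\ln\frac{\lambda_k}{\lambda_j}-\lambda_k+\lambda_j\Big).
\end{equation}
Every term is nonnegative, and all of them vanish only if $J$ commutes with $G$. But
$[J,G]_{x'x}=(\beta_{x'}-\beta_x)G_{x'x}\ne0$ for $x'\ne x$. Hence
$\kappa\ge\Lambda(v)/\|v\|_*>0$.

For equiprobable signals $\pm\alpha$, the eigenvalues are $(1\pm w)/2$ and
$|J_{12}|^2=|J_{21}|^2=\eta|\alpha|^2$. The right side of \eqref{eq:explicit} is then
$4\eta|\alpha|^2w\operatorname{artanh}w$. Moreover,
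$\|v\|_*=\|u_x\|=2\sqrt\eta|\alpha|w/\sqrt{1-w^2}$. The ratio is \eqref{eq:bpsk}.
\end{proof}

\section{Duality between attacks and tests}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{Bounded statistics.} For $r\in(0,1)$ and $j,k\ge1$, put
\begin{equation}
f_{jk}(z)\coloneqq r^{-2}H_{jk}(z/r)\,\varphi(z/r)/\varphi(z).
\end{equation}
This is a polynomial times a decaying Gaussian. Since $(r^N\psi)_x(z)=\psi_x(rz)$, a
change of variables in \eqref{eq:herm} gives
\begin{equation}
\int\varphi(z)f_{jk}(z)\|\psi_x(z)\|^2dz=M_{jk}(r^N\psi_x)
\end{equation}
for finite $\psi$. Both $f_{jk}$ and the operators $a^jr^N$ are bounded, so the
identity extends to all families.

Let $\mathfrak A$ be the convex set of tuples $A=(A^x)_x$ of positive semidefinite
matrices, indexed by $j,k\ge1$, that have finitely many nonzero entries and satisfy
$\sum_xp_x\|A^x\|_2^2\le1$. The real functions $f_x=\sum_{j,k}A^x_{kj}f_{jk}$ have
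the quadratic form
\begin{equation}
Q_A(\psi)=\sum_xp_x\Tr[A^xM(r^N\psi_x)].
\end{equation}
This form is nonnegative because $M$ is a Gram matrix. It depends only on the excited
part because $j,k\ge1$. Taking $A^x$ proportional to finite corners of $M(r^Nv_x)$
shows that $\sup_{A\in\mathfrak A}Q_A(v)=\|r^Nv\|_*^2$. Finally,
$\varphi(z/r)\le\varphi(z)$ and orthonormality of the $H_{jk}$ give
\begin{equation}\label{eq:fnorm}
\sum_xp_x\int\varphi f_x^2\le r^{-2}.
\end{equation}

\emph{Families that are not finite.} We claim that
$\Lambda(r^Nv)\le\kappa\|r^Nv\|_*$ for all $v\in\cV$. The map
$v\mapsto\|r^Nv\|_*=\sup_A\sqrt{Q_A(v)}$ is a supremum of continuous seminorms. It is
invariant under $v\mapsto e^{i\phi N}v$, which only multiplies each $M_{jk}$ by a
phase. The Fej\'er means $(1-N/l)_+v$ are averages of these rotations, so they do not
increase it. They are finite, lie in $\cV$, and converge to $v$ as $l\to\infty$. The
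claim follows from \eqref{eq:kappa} and the continuity of $\Lambda$.

\emph{Minimax.} Let
$\mathcal C\coloneqq\{v\in\cV:\|v\|\le\varrho,\ \Lambda(v)\ge\kappa\sqrt{\theta'}+\delta\}$.
This set is convex and weakly compact. As $\kappa>0$, we may enlarge $\varrho$ so
that it is nonempty. By the Riesz representation of $\Lambda$ and the strong
convergence $r^N\to I$, we have $\Lambda(r^Nv)\to\Lambda(v)$ uniformly on
$\mathcal C$ as $r\uparrow1$. Fix $r$ so that
$\Lambda(r^Nv)\ge\kappa\sqrt{\theta'/r}+\delta/2$ on $\mathcal C$. The claim then
gives
\begin{equation}
\inf_{v\in\mathcal C}\sup_{A\in\mathfrak A}Q_A(v)>\theta'/r .
\end{equation}
The function $Q_A(v)$ is linear in $A$, and it is convex and weakly lower
semicontinuous in $v$. Since $\mathcal C$ is compact, the minimax theorem
\cite{Sio58} provides one $A\in\mathfrak A$ with $Q_A>\theta'/r$ on $\mathcal C$.

The corresponding $f$ is nonzero. Normalize it so that
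$\sum_xp_x\int\varphi f_x^2=1$. By \eqref{eq:fnorm}, the normalized form satisfies
$Q\ge rQ_A>\theta'$ on $\mathcal C$. Hence no $v$ with $Q(v)\le\theta'$ lies in
$\mathcal C$, which is the statement of the lemma.
\end{proof}

\end{document}
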